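# Overcoverage versus Randomization in Meta Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta conformal prediction (Fisch et al., 2021) calibrates a few-shot quantile predictor by adding a correction computed from $l$ auxiliary tasks. Even with known, continuous residual distributions, this correction can overshoot the target coverage $1-\epsilon$ by about $1/(l+1)$. We study how much of the overshoot can be removed, for $1/(l+1)<\epsilon\le1/2$, by rules that see only those distributions, ignore their order, and remain valid for all exchangeable tasks. Deterministic rules can remove almost none of it in the worst case: the original correction is exactly minimax when $(l+1)\epsilon$ is an integer. If a random seed may move the average coverage of the auxiliary tasks by at most $w/l$, the best worst-case overshoot lies between $e^{-Cw}/(l+1)$ and $(w+1)e^{(5-w)/2}/(l+1)$, for $1\le w\le c\epsilon l$ and absolute constants $c,C>0$. The upper bound comes from a new rule, gap calibration. Its coverage is exactly $1-\epsilon$, and on every input its level on the auxiliary tasks is $1-\epsilon+O(1/l)$ with exponential tails. No exact rule can improve these tails by more than a constant factor in the exponent.

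## 1 Introduction

A prediction set that covers more often than requested is larger than it needs to be. In ordinary conformal prediction this waste is rarely a concern, because it shrinks with the number of calibration examples. In few-shot learning the units of calibration are whole tasks, and there may be only a few dozen of them.

Fisch et al. (2021) address the few-shot setting by predicting a score threshold $\widehat Q$ from the target task's support examples. They then add a correction $\Lambda$, computed from $l$ calibration tasks, so that the score $\widehat V^{\rm test}$ of a new example satisfies

$$\mathbb P\big(\widehat V^{\rm test}\le \widehat Q+\Lambda\big)\ge1-\epsilon. \tag{1}$$

The correction treats the unseen task as if none of its examples were covered. The cost of this does not vanish with more examples per task, or with a better quantile predictor. If all tasks have the same continuous distribution of residuals $\widehat V^{\rm test}-\widehat Q$, the coverage is $(1-\epsilon)(l+1)/l$.

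Their chemistry benchmark gives an example. It has 44 test assays, and with $l=43$ the formula above turns targets of 0.95, 0.90, 0.80 and 0.70 into 0.972, 0.921, 0.819 and 0.716. The reported coverages are 0.97, 0.92, 0.82 and 0.72.

In this paper we ask whether a better correction could avoid this loss. Exact coverage alone is easy to obtain: keep one residual per task and run smoothed conformal prediction. But this discards almost all of the calibration data, and the answer depends heavily on the random seed. We therefore ask *how much* randomization is needed to remove a given amount of overcoverage. One might expect to need none, since continuous distributions leave nothing to round. We show that this expectation is wrong.

Our results concern order-invariant rules that see only the $l$ continuous residual distributions, with $1/(l+1)<\epsilon\le1/2$. We contribute:

- **A sharp lower bound for deterministic rules.** Among valid deterministic rules, $\Lambda$ has the smallest worst-case overcoverage when $(l+1)\epsilon$ is an integer. Otherwise it is optimal up to a factor $1+O(1/l)$.
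- **A lower bound for randomized rules.** If the seed can move the level by at most $w/l$, where $1\le w\le c\epsilon l$, then a valid rule overcovers by at least $e^{-Cw}/(l+1)$ in the worst case.
- **A construction that matches up to the constant in the exponent.** Gap calibration has exact coverage, and its level fluctuates on the scale $1/l$ on every input. Truncating it gives exponentially small overcoverage with bounded randomization.

## 2 Related Work

**Calibration across tasks.** The correction of Fisch et al. (2021) has the same form as conformal risk control (Angelopoulos et al., 2024) and hierarchical conformal prediction (Lee et al., 2023). Both works bound its overcoverage by $2/(l+1)$ under a no-ties condition. Dunn et al. (2023) study pooling the task distributions, which is asymptotically valid, and subsampling one observation per task. With smoothing (Vovk et al., 2005), subsampling is exact. Its level fluctuates on the scale $\sqrt{\epsilon/l}$ even when all tasks are identical, compared with $1/l$ for our construction. Dobriban and Yu (2025) and Mallick et al. (2026) also calibrate on examples from the target task. Our lower bounds do not apply to such methods.

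**Optimality of the correction.** The closest lower bound is due to Aldirawi and Guo (2026). Using losses with a single jump, they show that deterministic symmetric rules must pay for rounding the level to the grid of ranks. No rounding is needed when $(l+1)\epsilon$ is an integer, yet we show that the full $1/(l+1)$ is lost in that case. Bai and Ramdas (2026) give a uniform improvement to conformal risk control. Theorem 4.2 limits what any deterministic symmetric improvement can gain in the worst case. We know of no earlier trade-off between overcoverage and the amount of randomization.

**Techniques.** A task's threshold must not depend on its own distribution, much as a bidder's rebate must not depend on their own bid. Alternating binomial sums give exponentially small but nonzero budget losses in auctions (Guo and Conitzer, 2009; Moulin, 2009), and this analogy guided our lower bounds. We also use the classical fact that expectations under i.i.d. sampling are polynomials in the sampling distribution (Halmos, 1946). Our construction needs a noise density with a Lipschitz logarithm, the property of Laplace noise used by Dwork et al. (2006).

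## 3 Background

We first recall meta calibration. Throughout, $n=l+1$, $\beta=1-\epsilon$, and $1/n<\epsilon\le1/2$. We write $\mathrm{clip}(y;a,b)$ for the point of $[a,b]$ nearest to $y$. Proofs appear in Appendix A.

### 3.1 Calibrators

Fix a trained nonconformity measure and quantile predictor. Let $F_i$ be the distribution function of the residual $\widehat V_i^{\rm test}-\widehat Q_i$, given task $i$ and its support examples. Tasks $1,\dots,l$ are used for calibration, task $n$ is the target, and $F_1,\dots,F_n$ are exchangeable.

As in the main theorem of Fisch et al., $F_1,\dots,F_l$ are known. Except in Proposition 4.8, all $F_i$ are continuous. Every continuous distribution function can arise, for instance with score $y$ and $\widehat Q=0$. We write

$$S(t):=\sum_{j=1}^{l}F_j(t).$$

A *calibrator* maps the multiset $\{F_1,\dots,F_l\}$ to a possibly random correction $\hat\lambda\in[-\infty,\infty]$. The prediction set contains the labels whose score is at most $\widehat Q_n+\hat\lambda$, so its coverage is $\mathbb E F_n(\hat\lambda)$. We call $S(\hat\lambda)/l$ the *level* of the correction.

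### 3.2 Validity and overcoverage

A *pool* $\mathcal F$ is a fixed multiset of $n$ continuous distribution functions. Let $\hat\lambda_{-i}$ be the correction computed without its $i$th member. The *surplus* of the pool is

$$s(\mathcal F):=\sum_{i=1}^n\mathbb E F_i(\hat\lambda_{-i})-n\beta. \tag{2}$$

A randomly ordered pool is exchangeable and has coverage $\beta+s(\mathcal F)/n$. Every exchangeable sequence is a mixture of such pools. A calibrator is therefore *valid* for all exchangeable tasks exactly when $s(\mathcal F)\ge0$ for every pool. Its *overcoverage* is $\sup_{\mathcal F}s(\mathcal F)/n$, and it is *exact* if every surplus is zero.

**Lemma 3.1** (Meta calibration; cf. Fisch et al., 2021; Angelopoulos et al., 2024). *The correction $\Lambda:=\inf\{t:S(t)\ge n\beta\}$ is valid, with overcoverage at most $1/n$.*

## 4 The Limits of Meta Calibration

We now examine how far Lemma 3.1 can be improved. In §4.1 we define the amount of randomization that a calibrator uses. In §4.2 we give the lower bounds, and in §4.3 the construction. In §4.4 we consider empirical distribution functions and similar tasks.

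### 4.1 Problem formulation

**Definition 4.1** (Spread). A calibrator has *spread at most $w$* if, for every input, $S(\hat\lambda)$ lies almost surely in some interval of length $w$. Let $\eta^*(w)$ be the infimum of the overcoverage over all valid calibrators with spread at most $w$.

Rerunning such a calibrator with a new seed changes its level by at most $w/l$. The interval may depend arbitrarily on the input, and need not be near $l\beta$. We do not require the calibrator to be monotone, continuous or based on ranks. Deterministic calibrators have spread zero.

### 4.2 Lower bounds

**Theorem 4.2** (No randomization).

$$\frac{\beta}{\lceil n\beta\rceil}\le\eta^*(0)\le\frac1n .$$

*In particular, if $n\epsilon$ is an integer, then $\Lambda$ is exactly minimax among valid deterministic calibrators.*

The proof uses two task types, $A$ and $B$, where $A$ is almost flat on the support of $B$. We replace copies of $A$ by $B$ one at a time. A calibrator with small surplus can never be the first to place its threshold inside the support of $B$. It then fails on the pool that contains only $B$.

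A little randomization defeats this argument, because the threshold can straddle the support of $B$. The next result shows that some overcoverage remains nonetheless.

**Theorem 4.3** (Bounded randomization). *There are absolute constants $c,C>0$ such that, for $1\le w\le c\epsilon l$,*

$$\eta^*(w)\ge e^{-Cw}/n .$$

Here we make $A$ an affine function of $B$ on an interval too wide to straddle. Small surpluses then force the mean threshold to follow a linear recursion. This recursion has an unstable component of size $e^{-O(w)}$, which smaller surpluses cannot cancel. By the time the threshold reaches an end of the interval, it oscillates too much for the permitted randomization to stop it. The constants in this proof are very poor. Proposition 4.7 gives a moderate exponent for calibrators that stay near level $\beta$.

### 4.3 Gap calibration

Imagine drawing one residual from each task. Smoothed conformal prediction decides whether to exclude a candidate residual $t$ from its rank among these draws. The rank is noisy, so we would like to replace it by its mean $S(t)$, but doing so loses exactness. We instead take two conditional means, one for the gap on each side of $t$. Adjacent residuals share a gap, and their contributions to the total miscoverage then cancel.

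**Expected ranks.** Let $V_j\sim F_j$, $j\le l$, be independent, and let $K=\#\{j:V_j\le t\}$. Let $V^+$ be the smallest $V_j$ above $t$, with index $J^+$. Let $V^-$ be the largest $V_j$ at or below $t$, with index $J^-$. If there is no such draw, set $V^\pm=\pm\infty$ and $J^\pm=0$. Define

$$M^+:=\mathbb E[K\mid J^+,V^+],\qquad M^-:=\mathbb E[K\mid J^-,V^-].$$

Both have mean $S(t)$. To write them out, for $u\le v$ let

$$a_h(u,v):=\frac{F_h(u)}{F_h(u)+1-F_h(v)}\in[F_h(u),F_h(v)]. \tag{3}$$

This is the probability that $V_h\le u$, given that $V_h\notin(u,v]$. We set $a_h(u,\infty)=1$ and $a_h(-\infty,v)=0$, and otherwise read $0/0$ as $0$. Then

$$M^+=\sum_{h\ne J^+}a_h(t,V^+),\qquad M^-=\mathbf 1\{V^->-\infty\}+\sum_{h\ne J^-}a_h(V^-,t). \tag{4}$$

**Exclusion probability.** Let $Z$ have density $\frac12e^{-|z|}$. Put $\xi=\mathrm{clip}(\mu+Z;1,l)$, with $\mu$ chosen so that $\mathbb E\xi=n\beta$. This is possible because $1<n\beta<l$. Define

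$$\Phi(y):=\mathbb E(y-\xi)_+,\qquad G(t):=\mathbb E\,\Phi(1+M^+)-\mathbb E\,\Phi(M^-). \tag{5}$$

The draws $V_j$ are integrated out, so $G$ depends only on $F_1,\dots,F_l$. We want to exclude the residual $t$ with probability $G(t)$. The two terms in (5) involve different gaps, so it is not evident that $G$ is monotone, or even that it lies in $[0,1]$. The Laplace density ensures both.

**Lemma 4.4** (Monotonicity). *$G$ is a continuous distribution function on $\mathbb R$.*

> **Algorithm 1.** Gap calibration.
>
> 1. Solve $\mathbb E\xi=n\beta$ for $\mu$.
> 2. Form $G$ from the calibration tasks, using (4) and (5).
> 3. Draw $\hat\lambda$ from $G$.
> 4. Return all labels whose score is at most $\widehat Q_n+\hat\lambda$.

**Theorem 4.5** (Gap calibration). *Algorithm 1 is exact. Moreover, for every input and every $x\ge3/2$,*

$$\mathbb P\big(|S(\hat\lambda)-l\beta|>x\big)\le(2x+1)e^{3/2-x}. \tag{6}$$

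The probability in (6) is over the seed alone. The bound does not depend on $l$, on $\epsilon$, or on the tasks. Cutting off the tails gives the counterpart of Theorem 4.3.

**Corollary 4.6** (Truncated gap calibration). *For $0\le w\le\epsilon l$,*

$$\eta^*(w)\le(w+1)e^{(5-w)/2}/n .$$

We can also ask whether an exact calibrator could have much lighter tails than (6). For any calibrator, let

$$\Delta(x):=\sup_{F_1,\dots,F_l}\mathbb E\big(|S(\hat\lambda)-l\beta|-x\big)_+ .$$

Integrating (6) shows that gap calibration has $\Delta(x)\le(2x+3)e^{3/2-x}$ for $x\ge3/2$.

**Proposition 4.7** (Exponential tails are necessary). *Let $0\le x\le\epsilon l/3-1$. Consider any calibrator, valid or not.*

*(a) We have $\Delta(x)+2\sup_{\mathcal F}|s(\mathcal F)|\ge64^{-x}/16$. If the coverage is exactly $\beta$ for all i.i.d. tasks, then $\Delta(x)\ge64^{-x}/16$.*

*(b) If $\Delta(x)=0$, then for some i.i.d. tasks the coverage differs from $\beta$ by at least $e^{-26(2x+1)}/(36l)$.*

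For calibrators that stay near level $\beta$, the exponential barrier therefore persists when tasks are independent.

### 4.4 Extensions

**Empirical distribution functions.** In practice we observe $m$ residuals from each calibration task. Replace each one by a uniform distribution on a short interval around it, keeping the intervals disjoint. Run Algorithm 1 on the resulting $F_j$, and output the residual whose interval contains $\hat\lambda$. Between the intervals, $G$ is a finite sum over the possible neighbors of $t$.

**Proposition 4.8** (Empirical gap calibration). *Suppose each of the $n$ tasks carries $m$ residuals, those of the target being unobserved. Assume that there are almost surely no ties, and that the joint law is invariant under permuting tasks and under permuting residuals within a task. Then the rule above covers a target residual with probability exactly $\beta$.*

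**Similar tasks.** A good quantile predictor may make the residual distributions resemble one another. The correction $\Lambda$ gains nothing from this when they coincide, but another deterministic correction does. Call $\max_{i,j}\|F_i-F_j\|_\infty$ the *diameter* of a collection of tasks, and let $\hat\rho$ be the diameter of the calibration tasks.

**Proposition 4.9** (Adapting to the diameter). *Let $l\ge5/\epsilon$. The correction $\inf\{t:S(t)\ge l\beta+5\hat\rho\}$ is valid for all exchangeable tasks, and has surplus at most $7\rho$ on every pool of diameter $\rho$. Conversely, for $0<\rho\le\epsilon$, the supremum of the surplus of any valid deterministic calibrator over pools of diameter at most $\rho$ is at least $\rho$.*

## 5 Conclusion

The correction in meta conformal prediction looks like a crude safety margin, but no valid deterministic calibrator has appreciably smaller worst-case overcoverage. Randomization reduces the overcoverage exponentially in the spread, and no faster, for spreads up to a small multiple of $\epsilon l$. Gap calibration achieves exponential decay with an explicit formula. We have not determined the best constant in the exponent, or the exact deterministic minimax value for i.i.d. tasks.

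## A Proofs

Each lower bound uses two distribution functions $A$ and $B$. Let $\lambda_N$ be the calibrator's output on $N$ copies of $B$ and $l-N$ copies of $A$. *Pool $N$* has $N$ copies of $B$ and $n-N$ copies of $A$. Its surplus is

$$s_N=(n-N)\,\mathbb EA(\lambda_N)+N\,\mathbb EB(\lambda_{N-1})-n\beta, \tag{7}$$

where terms with coefficient zero are omitted. For a general pool, we write $S_{-i}=\sum_{j\ne i}F_j$.

### A.1 Proof of Lemma 3.1

This is the standard argument. By continuity, $S_{-i}(\Lambda_{-i})=n\beta$, so $\sum_{j\le n}F_j(\Lambda_{-i})\in[n\beta,n\beta+1]$ for every $i$. The sum $\sum_jF_j(\Lambda_{-j})$ lies between the values of $\sum_jF_j$ at the smallest and largest $\Lambda_{-i}$. Hence every surplus is in $[0,1]$. ∎

### A.2 Proof of Theorem 4.2

The upper bound is Lemma 3.1. Let $H=\lceil n\beta\rceil\le l$. Suppose a valid calibrator of spread zero has all surpluses at most some $s<n\beta/H$.

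Let $B$ be uniform on $[0,1]$. The bound on $s$ lets us choose a continuous, strictly increasing distribution function $A$ with

$$\frac{n\beta+s}{H+1}<A(t)<\frac{n\beta}{H}\qquad\text{for }0\le t\le1 .$$

Spread zero implies that $\lambda_N$ is constant for $N<l$, and that $B(\lambda_l)$ is constant.

We show by induction that $B(\lambda_N)\in\{0,1\}$ for all $N\le l$. Suppose this first fails at $N$, so that $\lambda_N\in(0,1)$. There are two cases.

- If $N=0$ or $B(\lambda_{N-1})=0$, then $s_N=(n-N)A(\lambda_N)-n\beta$. This is negative when $n-N\le H$, and exceeds $s$ when $n-N\ge H+1$.
- If $B(\lambda_{N-1})=1$, then $s_N\ge nA(\lambda_N)-n\beta>s$, since $n\ge H+1$.

Both cases are impossible, so $B(\lambda_l)\in\{0,1\}$. But then $s_n$ equals either $-n\beta<0$ or $n\epsilon>1>s$, a contradiction. ∎

### A.3 Proof of Theorem 4.3

Set $R=1000\lceil w\rceil$ and assume $R\le\epsilon l/10$. We show that no valid calibrator of spread at most $w$ has all surpluses at most $e^{-11R}$. This gives the theorem with $c=1/20000$ and $C=22000$. Suppose such a calibrator exists, and put

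$$d=R/l\le1/20,\qquad \delta=1/250,\qquad b=\epsilon+1/4 .$$

**(1) A recursion.** Let $B$ be uniform on $[0,1]$. Let $A$ be a continuous distribution function with $1-A(t)=\epsilon+d(1-t-b)$ on $[0,1]$. One exists because $d<\epsilon$. Define

$$z(t)=b+\frac{1-A(t)-\epsilon}{d}.$$

This function is nonincreasing and equals $1-t$ on $[0,1]$, so $1-B(t)=\mathrm{clip}(z(t);0,1)$. Let $z_N=\mathbb Ez(\lambda_N)$ and $u_N=1-\mathbb EB(\lambda_N)$.

We only use indices $N\le3l/4$. For these, $z(\lambda_N)$ varies over the seed by at most $w/((l-N)d)\le\delta$. Hence

$$\mathrm{clip}(z_N-\delta;0,1)\le u_N\le\mathrm{clip}(z_N+\delta;0,1). \tag{8}$$

Call $N$ *interior* if $z_N\in[\delta,1-\delta]$. In that case $u_N=z_N$. Rearranging (7) gives

$$z_N=b+r_N(\epsilon-u_{N-1})-\gamma_N,\qquad r_N=\frac{N}{(n-N)d}, \tag{9}$$

where $\gamma_N=s_N/((n-N)d)\in[0,e^{-11R}]$. Note that $r_N\ge N/R$, and that $r_N\le9$ for $N\le6R$.

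**(2) The first index $J$ that is not interior satisfies $2R<J\le5R$.** Let $p_N=\binom lNd^N$ and $q=(1-d)^l\in[e^{-2R},e^{-R}]$. Then $r_N=p_{N-1}/p_N$ for $N\ge1$. If all indices below $N$ are interior, (9) gives

$$z_N-\epsilon=\frac1{p_N}\sum_{j=0}^N(-1)^{N-j}p_j\Big(\frac14-\gamma_j\Big).$$

For $N\le5R$ we have $p_N\ge(R/N)^N\ge e^{-9R}$, while $\sum_jp_j\le e^R$. The terms $\gamma_j$ therefore contribute at most $e^{-R}\le\delta$ in absolute value. Taylor's formula for $(1-d)^l$, with integral remainder, now gives

$$\Big|z_N-\epsilon-\frac14\Big(\theta_N+(-1)^N\frac q{p_N}\Big)\Big|\le\delta, \tag{10}$$

where

$$\theta_N=(l-N)d\int_0^1(1-y)^N(1-dy)^{l-N-1}\,\mathrm dy\in[0,1].$$

Suppose $N\le2R$, so that $(l-N)d\ge0.9R$. Since $1-dy\ge(1-y)^d$,

$$\theta_N\ge\frac{0.9R}{N+R+1}\ge\frac15 .$$

The sequence $p_N$ is unimodal, $p_0=1$, and $(2R)!\le(R+\frac12)^{2R}$. Hence $p_N\ge\min\{1,p_{2R}\}\ge0.8^{2R}\ge e^{-R/2}$, and so $q/p_N\le\delta$. By (10),

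$$\epsilon+\tfrac1{20}-2\delta\le z_N\le\epsilon+\tfrac14+2\delta .$$

By induction, all $N\le2R$ are interior.

On the other hand, $p_{5R}\le(e/5)^{5R}\le e^{-3R}$, so $q/p_{5R}\ge e^R$. If all earlier indices are interior, then (10) shows that $5R$ is not.

**(3) The oscillation persists.** If $z_J<\delta$, then $u_J\le2\delta$ by (8). If $z_J>1-\delta$, then $u_J\ge1-2\delta$. In that case (9) gives $z_{J+1}\le\frac34-2(\frac12-2\delta)<-\delta$, so $u_{J+1}=0$. Either way, some $N\in(2R,5R+1]$ satisfies

$$r_{N+1}u_N\le18\delta. \tag{11}$$

Whenever (11) holds with $2R<N\le3l/4-2$, equations (8) and (9) give

$$u_{N+1}\ge\min\{1,\;b+r_{N+1}\epsilon-20\delta\}. \tag{12}$$

In particular, $u_{N+1}-\epsilon\ge\min\{\frac12,b-20\delta\}$. Since $r_{N+2}\ge2$ and $\frac14\le b\le\frac34$,

$$z_{N+2}\le b-\min\{1,2b-40\delta\}\le-\tfrac14+40\delta<-\delta .$$

Thus $u_{N+2}=0$, and (11) holds again at $N+2$.

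Continue in steps of two until $N+1\in[n/2,n/2+2)$. Then $r_{N+1}\epsilon\ge n\epsilon/(2R)\ge5$, so $u_{N+1}=1$ by (12). In pool $N+2$, more than half of the tasks are copies of $B$, and they are never covered. This contradicts validity. ∎

### A.4 Proof of Lemma 4.4

**(1) Reduction to Lipschitz distribution functions.** The increments of $F_j$ are bounded by those of $S$. We can therefore write $F_j=\widetilde F_j\circ(S/l)$, where $\widetilde F_j$ is an $l$-Lipschitz distribution function supported on $[0,1]$. It is the distribution function of $S(V_j)/l$. By (4), $G=\widetilde G\circ(S/l)$, where $\widetilde G$ is built from the $\widetilde F_j$.

We may thus assume that each $F_j$ is Lipschitz and supported on $[0,1]$. Since $1\le\xi\le l$, we have $G(0)=\Phi(1)-\Phi(0)=0$ and $G(1)=\Phi(n)-\Phi(l)=1$. It remains to show that $G$ is continuous and nondecreasing.

**(2) Removing the clipping.** Let $\Phi_0(y)=\mathbb E(y-\mu-Z)_+$, and define $G_0$ by (5) with $\Phi_0$ in place of $\Phi$. The function $\Phi-\Phi_0+\Phi_0(1)$ vanishes on $[1,l]$. Its values at $0$ and $n$ are

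$$c_0=\Phi_0(1)-\Phi_0(0)\ge0,\qquad c_1=1-\Phi_0(n)+\Phi_0(l)\ge0 .$$

By (4), $1+M^+\in[1,l]$ unless $V^+=\infty$, in which case it equals $n$. Likewise, $M^-\in[1,l]$ unless $V^-=-\infty$, in which case it equals $0$. Therefore

$$G=G_0+c_1\prod_jF_j-c_0\prod_j(1-F_j).$$

It suffices to show that $G_0$ is Lipschitz with $G_0'\ge0$ almost everywhere.

**(3) The derivative.** Define

$$W_j(u,v)=\Phi_0\Big(1+\sum_{h\ne j}a_h(u,v)\Big)\prod_{h\ne j}\big(F_h(u)+1-F_h(v)\big).$$

Conditioning on the neighbors of $t$ gives

$$\mathbb E\Phi_0(1+M^+)=\Phi_0(n)\prod_hF_h(t)+\sum_j\int_t^1W_j(t,v)\,\mathrm dF_j(v),$$

$$\mathbb E\Phi_0(M^-)=\Phi_0(0)\prod_h(1-F_h(t))+\sum_j\int_0^tW_j(u,t)\,\mathrm dF_j(u).$$

With $a=p/(p+q)$, the partial derivatives of $(p+q)\Phi_0(y+a)$ in $p$ and in $q$ are, respectively,

$$\Gamma_a^+(y)=\Phi_0(y+a)+(1-a)\Phi_0'(y+a),\qquad \Gamma_a^-(y)=\Phi_0(y+a)-a\Phi_0'(y+a).$$

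These are bounded on the relevant range, so $W_j$ and $G_0$ are Lipschitz.

Fix $t\in(0,1)$ at which every $F_h$ is differentiable, and write $S=S(t)$. A subscript $-h$ marks a quantity computed without task $h$. Differentiating under the integrals gives $G_0'(t)=\sum_hF_h'(t)D_h$, where

$$D_h=\mathbb E\,\Gamma^+_{a_h(t,V^+_{-h})}(1+M^+_{-h})+\mathbb E\,\Gamma^-_{a_h(V^-_{-h},t)}(M^-_{-h})-2\Phi_0\big(1+S-F_h(t)\big).$$

The last term is $-2W_h(t,t)$, from the limits of integration. The two products outside the integrals supply the events $V^\pm_{-h}=\pm\infty$. A vanishing factor in $W_j$ causes no difficulty. It forces $F_h(t)\in\{0,1\}$ for that $h$, hence $F_h'(t)=0$, so the derivative of $W_j$ and its contribution to the formula are both zero.

**(4) The sign.** We have $\partial_a\Gamma_a^+(y)=(1-a)\Phi_0''(y+a)\ge0$ and $\partial_a\Gamma_a^-(y)=-a\Phi_0''(y+a)\le0$. By (3), replacing both subscripts in $D_h$ by $f=F_h(t)$ can only decrease it.

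The function $\Phi_0''$ is a Laplace density, so it is Lipschitz and $|\Phi_0'''|\le\Phi_0''$ almost everywhere. Thus $\Gamma_f^+$ and $\Gamma_f^-$ are convex. Since $\mathbb EM^\pm_{-h}=S-f$, Jensen's inequality gives

$$D_h\ge\Phi_0(S+1)+(1-f)\Phi_0'(S+1)+\Phi_0(S)-f\Phi_0'(S)-2\Phi_0(S+1-f).$$

Finally, convexity of $\Phi_0$ gives

$$\Phi_0(S+1)-\Phi_0(S+1-f)\ge f\Phi_0'(S),$$

$$\Phi_0(S+1-f)-\Phi_0(S)\le(1-f)\Phi_0'(S+1).$$

Together these imply $D_h\ge0$. ∎

### A.5 Proof of Theorem 4.5

**(1) Exactness.** Fix a pool and draw independent $V_i\sim F_i$ for $i\le n$. Let $(r)$ be the index of the $r$th smallest draw. Put $X_0=0$, $X_n=n$, and

$$X_r=1+\sum_{h\notin\{(r),(r+1)\}}a_h\big(V_{(r)},V_{(r+1)}\big),\qquad1\le r\le l .$$

Apply (4) to the tasks other than $(r)$, at the point $t=V_{(r)}$. It gives $1+M^+=X_r$ and $M^-=X_{r-1}$.

Let $G_{-i}$ be the function (5) computed without task $i$. By Lemma 4.4, the miscoverage of task $i$ is $\mathbb EG_{-i}(V_i)$. Summing over tasks,

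$$\sum_{i=1}^n\mathbb EG_{-i}(V_i)=\mathbb E\sum_{r=1}^n\big(\Phi(X_r)-\Phi(X_{r-1})\big)=\Phi(n)-\Phi(0)=n\epsilon .$$

So the surplus is zero.

**(2) Tails.** Let $\tau(x)=(x+\frac12)e^{3/2-x}$. We prove that, for $x\ge3/2$,

$$G(t)\le\tau(x)\ \text{ if }S(t)\le l\beta-x,\qquad 1-G(t)\le\tau(x)\ \text{ if }S(t)\ge l\beta+x. \tag{13}$$

This implies (6), since $S$ is continuous and nondecreasing.

By (3) and (4), $M^+\le S(V^+)$ and $M^-\ge S(V^-)$. An interval on which $S$ increases by $y$ contains no $V_j$ with probability at most $e^{-y}$. Hence $M^+-S(t)$ and $S(t)-M^-$ are each stochastically dominated by a standard exponential variable $E_1$.

Let $\bar\mu=\mathrm{clip}(\mu;1,l)$. Then $\min\{Z,0\}\le\xi-\bar\mu\le\max\{Z,0\}$, and taking expectations gives $|n\beta-\bar\mu|\le\frac12$. Thus $|\xi-n\beta|\le\frac12+E_2$, where $E_2=|Z|$ is an independent standard exponential variable.

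Since $\Phi\ge0$, we have $G(t)\le\mathbb E(1+M^+-\xi)_+$. Since $\Phi(y)=y-n\beta+\mathbb E(\xi-y)_+$ and $\mathbb EM^+=\mathbb EM^-$, we also have $1-G(t)\le\mathbb E(\xi-M^-)_+$. Under the respective conditions in (13), each of these bounds is at most

$$\mathbb E\big(E_1+E_2-(x-\tfrac32)\big)_+=\tau(x). \qquad ∎$$

### A.6 Proof of Corollary 4.6

Let $v=w/2$ and $\zeta=(v+\frac12)e^{5/2-v}$, so that the claimed bound is $2\zeta/n$. If $2\zeta\ge1$, Lemma 3.1 suffices. Otherwise $9<w\le\epsilon l$.

Run Algorithm 1 with target coverage $\beta'=\beta+\zeta/n$, which satisfies $1/n<1-\beta'\le1/2$. Choose points $\lambda_\pm$ with $S(\lambda_\pm)=l\beta'\pm v$. They exist because both values lie in $(0,l)$. Clip the output to $[\lambda_-,\lambda_+]$. The resulting calibrator has spread at most $w$.

Fix a pool and let $T=\sum_{j\le n}F_j$, so that $T-1\le S_{-i}\le T$. Clipping from above lowers the coverage of task $i$ by at most

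$$\int\mathbf 1\{S_{-i}\ge l\beta'+v\}\,(1-G_{-i})\,\mathrm dF_i .$$

On this set, $y=T-1-l\beta'$ is at least $v-1$, and (13) gives $1-G_{-i}\le\tau(y)$. Since $\sum_i\mathrm dF_i=\mathrm dT$, the total loss is at most $\int_{v-1}^\infty\tau(y)\,\mathrm dy=\zeta$.

The same argument with $y=l\beta'-T$ bounds the total gain from clipping below by $\zeta$. Before clipping, the coverages sum to $n\beta+\zeta$. Afterwards, the surplus therefore lies in $[0,2\zeta]$. ∎

### A.7 Proof of Proposition 4.7

Put $d=(2x+1)/l\le1/3$ and $\alpha=d/(1-d)$. Let $\kappa=1+2\alpha=(1+d)/(1-d)$. Since $\log\kappa$ is convex in $d$, we have $\kappa\le8^d$.

Let $B$ be uniform on $[0,1]$. Let $A$ be a continuous distribution function equal to $\beta-x/l+dB$ on $[0,1]$. Draw tasks independently, taking $B$ with probability $\pi$ and $A$ otherwise. The coverage is the polynomial

$$P(\pi)=\sum_{N=0}^l\binom lN\pi^N(1-\pi)^{l-N}\,\mathbb E\big[(1-\pi)A(\lambda_N)+\pi B(\lambda_N)\big]. \tag{14}$$

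We evaluate it at the negative value $\pi=-\alpha$, where $(1-\pi)A+\pi B=(A-dB)/(1-d)$.

The function $A-dB$ equals $A(0)$ on $[0,1]$. For each of our inputs, $S\le lA$ to the left of this interval, and $S\ge lA$ to its right. Hence, for all $t$,

$$l\,|A(t)-dB(t)-A(0)|\le\big(|S(t)-l\beta|-x\big)_+ . \tag{15}$$

Also, $A(0)-(1-d)\beta=(\beta(2x+1)-x)/l\ge1/(2l)$. The absolute values of the weights in (14) sum to $\kappa^l$. Therefore

$$P(-\alpha)-\beta\ge\frac{\frac12-\kappa^l\Delta(x)}{l(1-d)}. \tag{16}$$

**(a)** Conditioning on the pool gives the polynomial identity

$$P(\pi)-\beta=\sum_{N=0}^n\binom nN\pi^N(1-\pi)^{n-N}\frac{s_N}{n}.$$

So $|P(-\alpha)-\beta|\le\kappa^n\max_N|s_N|/n$. Combining this with (16),

$$\Delta(x)+(1+d)\max_N|s_N|\ge\tfrac12\kappa^{-l}\ge64^{-x}/16 .$$

If the calibrator is exact for i.i.d. tasks, then $P\equiv\beta$, and (16) gives the bound on $\Delta(x)$ directly.

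**(b)** If $\Delta(x)=0$, then $P(-\alpha)-\beta\ge1/(2l)$ by (16). By (15), $A(\lambda_N)\in[A(0),A(1)]$ almost surely, so $|A(\lambda_N)-\beta|\le\alpha$. For complex $|\pi|\le8\alpha$, equation (14) then gives $|P(\pi)-\beta|\le9\alpha e^{16l\alpha}$.

Substitute $\pi=\alpha\big(1+(z+z^{-1})/2\big)$, and let $r=2+\sqrt3$. The unit circle maps onto $[0,2\alpha]\subseteq[0,1]$. The point $-r$ maps to $-\alpha$, and the circle $|z|=r^2$ maps into $|\pi|\le8\alpha$.

By Hadamard's three-circle theorem, the squared maximum modulus on $|z|=r$ is at most the product of the maxima on $|z|=1$ and $|z|=r^2$. Thus

$$\max_{0\le\pi\le1}|P(\pi)-\beta|\ge\frac{e^{-16l\alpha}}{36l^2\alpha}\ge\frac{e^{-17l\alpha}}{36l}.$$

The claim follows from $l\alpha\le\frac32(2x+1)$. ∎

### A.8 Proof of Proposition 4.8

By (4), $G$ is constant on each component of the complement of the short intervals, so $\hat\lambda$ falls in one of the intervals almost surely. These constant values depend only on the order of the residuals, because (4) evaluates $F_h$ only at $t$ and at draws from tasks other than $h$. Hence the law of the output residual does not depend on the interval widths.

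Condition on the unordered collection of all $n$ tasks' residual sets. Take widths so small that all $nm$ intervals are disjoint. The smoothed distribution function of task $i$, evaluated at $\hat\lambda_{-i}$, then equals the fraction of its residuals that the empirical rule covers. By Theorem 4.5, these fractions average to $\beta$ in expectation. By the assumed invariance, the target residual is conditionally uniform among all $nm$ residuals. ∎

### A.9 Proof of Proposition 4.9

**(1) The correction.** Since $l\ge5/\epsilon$, the correction satisfies $S(\hat\lambda)=l\beta+5\hat\rho$, possibly at $\hat\lambda=\infty$. Fix a pool whose diameter $\rho$ is attained by tasks $a\ne b$. Each of these two tasks has coverage at least $\beta-\rho$. Every other task sees both of them, and so uses $\hat\rho=\rho$.

Among the other tasks, let $i$ have the smallest correction. At the point $\hat\lambda_{-i}$,

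$$\sum_{j\ne a,b}F_j=S_{-i}+(F_i-F_a)-F_b\ge\Big(1-\frac1l\Big)(l\beta+5\rho)-2\rho .$$

The surplus is therefore at least $5\rho(1-1/l)-4\rho\ge0$.

For the upper bound, evaluate all $n$ functions at the largest correction. The coverages sum to at most $(1+1/l)(l\beta+5\rho)+\rho\le n\beta+7\rho$.

**(2) The lower bound.** Suppose a valid deterministic calibrator has surplus at most $s<\rho$ on all pools of diameter at most $\rho$. Choose $0<\delta<(\rho-s)/n$, and a continuous distribution function $A$ with values in $(\beta-\delta,\beta)$ on $[0,1]$. Define

$$B(t)=\begin{cases}A(t),&t\le0,\\ A(t)+\rho t,&0\le t\le1,\\ \max\{A(t),A(1)+\rho\},&t\ge1.\end{cases}$$

Since $\rho\le\epsilon$, this is a continuous distribution function, and it is at distance $\rho$ from $A$.

Suppose $N$ is the first index with $\lambda_N\in[0,1]$. If $N=0$ or $\lambda_{N-1}<0$, then (7) gives $s_N<0$. If $\lambda_{N-1}>1$, it gives $s_N>\rho-n\delta>s$. So there is no such index, and in particular $\lambda_l\notin[0,1]$. But $\lambda_l<0$ gives $s_n<0$, while $\lambda_l>1$ gives $s_n>n(\rho-\delta)>s$. This is a contradiction. ∎
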